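\documentclass{amsart}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\km}{\mathrm{k}}
\newcommand{\Sm}{\mathcal{S}(m)}
\newcommand{\Om}{\mathcal{O}_m}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\title[Minimal $m$-irreducible decompositions]{An elementary approach to minimal $m$-irreducible decompositions of numerical semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{numerical semigroups, irreducibility, special gaps, integer programming.}
\subjclass[2020]{20M14, 90C10, 11D07}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Blanco and Puerto on minimal decompositions into $m$-irreducible numerical semigroups. First, we show that the components can be chosen from an explicit list of at most $(m-1)2^{m-1}$ semigroups. Then, we deduce that a minimal decomposition is computed from the Kunz-coordinates with $O(3^m)$ arithmetic operations, and hence in polynomial time for fixed $m$. No result from integer programming is used. Finally, we derive a compact integer linear program for the problem. It corrects the original one, which can return a decomposition that is not minimal.
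\end{abstract}

\maketitle

\section{Introduction}

Many questions on numerical semigroups of a given multiplicity are questions on the integer points of a polyhedron (see \cite{kunz,london}), and so they can be handed to the general algorithms of discrete optimization. The goal of this paper is to show that one of them, the search for a shortest decomposition into irreducible pieces, can be solved directly from the definitions.

A numerical semigroup is a submonoid of $(\Z_+,+)$ with finite complement, and its multiplicity is its least positive element. Let $\Sm$ be the set of numerical semigroups with multiplicity $m$. An element of $\Sm$ is \emph{$m$-irreducible} if it is not the intersection of two strictly larger elements of $\Sm$. A \emph{decomposition} of $S\in\Sm$ is an expression $S=S_1\cap\dots\cap S_r$ with every $S_l$ $m$-irreducible. It is \emph{minimal} if $r$ takes its least possible value, denoted by $\rr(S)$.

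Decompositions with no restriction on the multiplicity were studied by Rosales and Branco \cite{rb}, and their lengths are still under investigation (see \cite{bf,go}). Blanco and Rosales \cite{br} introduced $m$-irreducibility and found minimal decompositions by a search through the oversemigroups of $S$. The main result of Blanco and Puerto \cite{bp} has two parts. A minimal decomposition can be read from an optimal solution of a single integer linear program with at most $2(m-1)^2+(m-1)$ variables, and it can be computed in polynomial time for fixed $m$. Their argument, which is the only one we know, uses the classification of the $m$-irreducible semigroups and passes through multiobjective and single-objective programs. Polynomiality then comes from Lenstra's theorem on integer programming in fixed dimension \cite{lenstra}.

In this paper we prove both parts without any of these tools (Theorems \ref{theo:poly} and \ref{theo:model}). A semigroup that omits $h$ and contains $h-a$ must omit $a$. Thus, to build a component that omits a set $A$ of special gaps, we choose a special gap $h$, adjoin the numbers $h-a$ to $S$, check that $h$ is still a gap, and complete the result by a closed formula. A translation argument of a few lines (Lemma \ref{lem:key}) shows that no other components are needed. The number of candidates then depends only on $m$, and we can try all of them.

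The compact model printed in \cite{bp} needs a correction. It allows one component for each Frobenius number, and two may be required (Example \ref{ex:six}). Our model removes this restriction and keeps the same bound on the number of variables. All our comments on \cite{bp} refer to its arXiv version.

Several ingredients are known, and we reprove them to keep the paper self-contained. Lemma \ref{lem:cover} and the substance of Lemma \ref{lem:comp}(2),(3) are in \cite{br}. The completion in Lemma \ref{lem:comp}(1) is a standard construction (see, for instance, \cite[Proposition 12]{ap}), adapted to preserve the multiplicity. For a single gap $a$, the test $h\notin\langle S,h-a\rangle$ goes back to \cite{rb}. The idea of taking special gaps as the Frobenius numbers of the components is due to Blanco and Puerto (see also \cite[Lemma 7]{blanco}), and so is the use of genus constraints in the model. Our contributions are the translation argument, the explicit list of candidates and the corrected model.

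Section \ref{sec:pre} reduces the problem to covering the special gaps, and Section \ref{sec:irr} constructs $m$-irreducible oversemigroups. Section \ref{sec:dec} contains the translation argument and the algorithm. Finally, Section \ref{sec:model} presents the compact model.

\section{Preliminaries}
\label{sec:pre}

The \emph{gaps} of a numerical semigroup $U$ are the elements of $\Z_+\setminus U$. Their number is the \emph{genus} $\g(U)$, and the largest one is the \emph{Frobenius number} $\F(U)$. Angle brackets denote the submonoid of $\Z$ generated by their contents.

Throughout the paper we fix $S\in\Sm$ and write $\Om(S)=\{T\in\Sm: S\subseteq T\}$. The largest element $\{0,m,\rightarrow\}$ of $\Sm$ is $m$-irreducible, so we assume that $S$ is different from it.

\begin{defi}[Special gaps]
A gap $h$ of $S$ is \emph{special} if $S\cup\{h\}$ is a semigroup, that is, if $2h\in S$ and $h+t\in S$ for all $t\in S\setminus\{0\}$. We denote by $H$ the set of special gaps of $S$ greater than $m$, and put $s=\#H$.
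\end{defi}

Each $h\in H$ is the largest gap in its class modulo $m$, because $h+m\in S$. Hence $s\le m-1$.

\begin{lem}[\cite{br}]
\label{lem:cover}
If $T\in\Om(S)$ and $T\neq S$, then $\max(T\setminus S)\in H$. Consequently, $S_1,\dots,S_r\in\Om(S)$ have intersection $S$ if and only if the sets $H\setminus S_l$ cover $H$.
\end{lem}

\begin{proof}
Let $h=\max(T\setminus S)$, so that $h>m$. The numbers $2h$ and $h+t$, for $t\in S\setminus\{0\}$, lie in $T$ and exceed $h$, so they lie in $S$. For the second assertion take $T=S_1\cap\dots\cap S_r$.
\end{proof}

\section{$m$-irreducible oversemigroups}
\label{sec:irr}

In this section we enlarge a semigroup to an $m$-irreducible one while keeping a prescribed gap. For $U\in\Sm$ and a gap $h>m$ of $U$, define
$$
N=\{n\in\Z: n\ge m,\ n>h/2,\ h-n\notin U\},\qquad C_h(U)=U\cup N,
$$
and put $\gamma(h)=\max\{m,\lfloor h/2\rfloor+1\}$.

\begin{lem}
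\label{lem:comp}
Let $U\in\Sm$ and let $h>m$ be a gap of $U$.
\begin{enumerate}
\item $C_h(U)$ belongs to $\Sm$, and has Frobenius number $h$ and genus $\gamma(h)$.
\item If $\g(U)\le\gamma(h)$, then $U$ is $m$-irreducible. In particular, $C_h(U)$ is always $m$-irreducible.
\item If $U$ is $m$-irreducible and $h=\F(U)$, then $h-a\in U$ for every gap $a>m$ of $U$ with $2a\ne h$.
\end{enumerate}
\end{lem}

\begin{proof}
An element of $\Sm$ that omits $h$ has the gaps $1,\dots,m-1,h$. It also has a gap in each of the disjoint sets $\{n,h-n\}$, $0\le n\le h/2$. Its genus is therefore at least $\gamma(h)$.

(1) The set $N$ contains all the integers greater than $h$, but not $h$. In particular $N+N\subseteq N$. Also $N+U\subseteq N$, since $h-n-t\in U$ and $t\in U$ imply $h-n\in U$. Thus $C_h(U)\in\Sm$, with Frobenius number $h$. If $h<2m$, then $N$ contains every $n\ge m$ other than $h$, and the genus is $m$. If $h>2m$, then $h-n\in N$ for every gap $n<h/2$. So each set $\{n,h-n\}$ contains exactly one gap of $C_h(U)$, and the genus is $\lfloor h/2\rfloor+1$.

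(2) An element of $\Sm$ strictly larger than $U$ has genus less than $\gamma(h)$, so it contains $h$. Two such semigroups cannot have intersection $U$.

(3) Since $U=C_h(U)\cap(U\cup\{h\})$, we have $U=C_h(U)$. If $h-a\notin U$, the larger of $a$ and $h-a$ would belong to $N\setminus U$, which is empty.
\end{proof}

\section{Decomposing by means of admissible sets}
\label{sec:dec}

We now determine which sets of special gaps can be omitted by a single component.

\begin{defi}[Admissible sets]
For $h\in H$ and $A\subseteq H$ let
$$
U(h,A)=\langle S\cup\{h-a: a\in A\}\rangle .
$$
The set $A$ is \emph{admissible} if there is $h\in H$ such that $U(h,A)\in\Sm$ and $h\notin U(h,A)$. In that case we fix one such $h$ and put $T(A)=C_h(U(h,A))$.
\end{defi}

By Lemma \ref{lem:comp}, $T(A)$ is an $m$-irreducible element of $\Om(S)$. It omits every $a\in A$, because it contains $h-a$ and omits $h$. Subsets of admissible sets are admissible. So are singletons, since $U(h,\{h\})=S$. The following converse is the key step.

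\begin{lem}
\label{lem:key}
Let $T\in\Om(S)$ be $m$-irreducible, and suppose that $A=H\setminus T$ is not empty. Then $A$ is admissible.
\end{lem}

\begin{proof}
Let $F=\F(T)$ and $M=T\setminus\{0\}$. Since $A\neq\emptyset$, we have $F>m$. Put
$$
h=\max(\langle S,F\rangle\setminus S),\qquad d=h-F,\qquad V=S\cup(d+M).
$$
Then $h\in H$ by Lemma \ref{lem:cover}. As $h\notin S$, any expression of $h$ in $\langle S,F\rangle$ uses $F$, so $d\in\langle S,F\rangle$. From $S+M\subseteq M$ and $F+M\subseteq M$ we get $d+M\subseteq M$. Hence $S\subseteq V\subseteq T$ and $V+(d+M)\subseteq d+M$, which shows that $V\in\Sm$. Moreover $h\notin V$, because $h\notin S$ and $F\notin M$.

It remains to see that $h-a\in V$ for all $a\in A$, for then $S\subseteq U(h,A)\subseteq V$. If $a=F$, then $F$ is a special gap of $S$, so $h=F$ and $h-a=0$. If $a\ne F$, note that $2a\neq F$ because $2a\in S$. Lemma \ref{lem:comp}(3) gives $F-a\in M$, and so $h-a=d+(F-a)\in V$.
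\end{proof}

\begin{theo}
\label{theo:cover}
Let $A_1,\dots,A_r$ be a cover of $H$ by the least possible number of admissible sets. Then $r\le s$, and $S=T(A_1)\cap\dots\cap T(A_r)$ is a minimal decomposition. Each of its components has Frobenius number $h$ and genus $\gamma(h)$ for some $h\in H$.
\end{theo}

\begin{proof}
The singletons cover $H$, so $r\le s$. The intersection is $S$ by Lemma \ref{lem:cover}. For any decomposition $S=S_1\cap\dots\cap S_n$, the nonempty sets $H\setminus S_l$ cover $H$ and are admissible by Lemma \ref{lem:key}. Hence $n\ge r$. The last assertion is Lemma \ref{lem:comp}(1).
\end{proof}

This theorem gives Algorithm \ref{alg}, in which $\rho(B)$ is the least number of admissible sets that cover $B$. The recursion for $\rho$ is valid because subsets of admissible sets are admissible.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
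\Input{A numerical semigroup $S\in\Sm$.}
1. Compute $H$.

2. Find the admissible sets by computing $U(h,A)$ for all $h\in H$ and $A\subseteq H$.

3. Set $\rho(\emptyset)=0$. For each nonempty $B\subseteq H$, in order of size, set
$$\rho(B)=1+\min\{\rho(B\setminus A):\ \emptyset\ne A\subseteq B,\ A\text{ admissible}\}.$$

4. Trace the minimizers back from $B=H$ to obtain a cover $A_1,\dots,A_{\rho(H)}$.

\Output{$T(A_1),\dots,T(A_{\rho(H)})$.}
\caption{A minimal decomposition from admissible sets.\label{alg}}
\end{algorithm}

To run the algorithm, we store a semigroup $U$ by its \emph{Ap\'ery set}. Let $w_i(U)$ be the least element of $U$ congruent to $i$ modulo $m$, with subscripts read modulo $m$. An integer $n$ lies in $U$ if and only if $n\ge w_n(U)$, and $U=\langle m,w_1(U),\dots,w_{m-1}(U)\rangle$. The \emph{Kunz-coordinates} of $U$ are the integers $(w_i(U)-i)/m$ for $i=1,\dots,m-1$.

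\begin{theo}
\label{theo:poly}
Algorithm \ref{alg} computes a minimal decomposition of $S$ from its Kunz-coordinates with $O(3^m)$ arithmetic operations. If $S$ is given by $p$ generators, $O(pm^2)$ further operations suffice. For fixed $m$, the running time is polynomial in the binary length of the input.
\end{theo}

\begin{proof}
Correctness is Theorem \ref{theo:cover}. A generator $b\ge0$ is adjoined with $O(m^2)$ operations, since $mb\in U$ gives
$$
w_i(\langle U,b\rangle)=\min_{0\le k<m}\big(kb+w_{i-kb}(U)\big).
$$
Starting from $\langle m\rangle$, with $w_0=0$ and the other $w_i=\infty$, this also converts generators into an Ap\'ery set.

The set $H$ consists of the numbers $h=w_i(S)-m$ such that $h>m$, $2h\in S$ and $h+w_j(S)\in S$ for $j=1,\dots,m-1$. So Step 1 takes $O(m^2)$ operations. In Step 2, we have $U(h,A)\in\Sm$ exactly when each $h-a$ is zero or at least $m$. In that case we adjoin these numbers and test whether $h$ is a gap. This takes $O(m^42^m)$ operations in all. Steps 3 and 4 examine $O(3^s)$ pairs $A\subseteq B$. Finally, by the definition of $N$, the number $w_i(C_h(U))$ is the smaller of $w_i(U)$ and the least $n\equiv i\pmod m$ with
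$$
n>\max\{m-1,\ h/2,\ h-w_{h-i}(U)\}.
$$
The total is $O(m^42^m+3^m)=O(3^m)$. If the input integers have at most $L$ bits, all the integers involved have $O(L+m)$ bits.
\end{proof}

\begin{ex}
The semigroup $S=\langle 4,13,14,23\rangle$ has $H=\{9,10,19\}$ and the minimal decomposition $\langle4,6,13\rangle\cap\langle4,9,14\rangle$. The first component has Frobenius number $15\notin H$, and the only element of $H$ that it omits is $9$. The proof of Lemma \ref{lem:key} gives $h=19$ and $d=4$, so this component can be replaced by $U(19,\{9\})=\langle4,10,13\rangle$.
\end{ex}

\begin{rem}[The enumerative method]
The other exact method of \cite{bp} lists, for each $h\in H$, all the elements of $\Om(S)$ with gap $h$ and genus $\gamma(h)$, and then solves a set covering problem. By Lemma \ref{lem:comp}(2) and Theorem \ref{theo:cover}, it does return a minimal decomposition. Here Lemma \ref{lem:key} takes the place of \cite[Lemma 11]{bp}. The proof given there assumes that $T\cup\{\F(T)\}$ is again $m$-irreducible, which fails for the component $T=\langle4,6,13\rangle$ above: either $9$ or $11$ can be added to $T\cup\{15\}$.
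\end{rem}

\section{A compact model in Kunz-coordinates}
\label{sec:model}

In this section we write the problem as one integer linear program. Let $x$ be the vector of Kunz-coordinates of $S$, let $H=\{h_1<\dots<h_s\}$, and let $\km(h)$ be the remainder of $h$ modulo $m$. The Kunz-coordinates of the elements of $\Om(S)$ are the vectors $u\in\Z^{m-1}$ satisfying
\begin{equation}
\label{kunz}
1\le u_i\le x_i,\qquad u_i+u_j\ge u_{i+j}\ \ (i+j<m),\qquad u_i+u_j+1\ge u_{i+j-m}\ \ (i+j>m)
\end{equation}
(see \cite{kunz,london}). Indeed, for $w_i=mu_i+i$ these inequalities say that $m<w_i\le w_i(S)$ and $w_i+w_j\ge w_{i+j}$, and the latter condition is closure under addition. The corresponding semigroup has genus $\sum_iu_i$. It omits $h\in H$ if and only if $u_{\km(h)}=x_{\km(h)}$.

For $l,j=1,\dots,s$ we use the following variables:
\begin{itemize}
\item $u^l\in\Z^{m-1}$, the Kunz-coordinates of a semigroup $S_l$;
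\item $v_l\in\{0,1\}$, equal to $1$ if $S_l$ is used;
\item $z^l_j\in\{0,1\}$, equal to $1$ if $S_l$ is required to omit $h_j$.
\end{itemize}
The model is
\begin{equation}
\label{model}\tag{$\mathrm{M}(x)$}
\min\ \sum_{l=1}^s v_l
\end{equation}
subject to \eqref{kunz} for each $u^l$ and, for all $l,j=1,\dots,s$,
\begin{align}
& u^l_{\km(h_j)}\ge x_{\km(h_j)}\,z^l_j,\qquad z^l_j\le v_l,\qquad z^1_j+\dots+z^s_j\ge1,\label{cov}\\
& \sum_{i=1}^{m-1}u^l_i\le\gamma(h_j)+\g(S)\sum_{q>j}z^l_q.\label{gen}
\end{align}
It has $s(m-1)+s^2+s\le2(m-1)^2+(m-1)$ variables and $O(m^3)$ constraints. It can be written down from $x$ in polynomial time, even when $m$ is not fixed.

\begin{theo}
\label{theo:model}
The optimal value of \eqref{model} is $\rr(S)$. In every optimal solution, the semigroups $S_l$ with $v_l=1$ form a minimal decomposition of $S$.
\end{theo}

\begin{proof}
Take a feasible solution and let $I=\{l: z^l\ne0\}$. For $l\in I$, let $j$ be the largest index with $z^l_j=1$. Then $h_j\notin S_l$ by \eqref{cov} and $\g(S_l)\le\gamma(h_j)$ by \eqref{gen}, so $S_l$ is $m$-irreducible by Lemma \ref{lem:comp}(2). By \eqref{cov} and Lemma \ref{lem:cover}, $S=\bigcap_{l\in I}S_l$. Since $v_l=1$ for $l\in I$,
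\begin{equation}
\label{chain}
\rr(S)\le\#I\le\sum_l v_l .
\end{equation}

Conversely, let $S_1,\dots,S_r$ be the decomposition in Theorem \ref{theo:cover}, so that $r=\rr(S)\le s$. For $l\le r$, let $u^l$ be the Kunz-coordinates of $S_l$, put $v_l=1$, and put $z^l_j=1$ exactly when $h_j\notin S_l$. For $l>r$, put $u^l=(1,\dots,1)$, $v_l=0$ and $z^l=0$. Constraints \eqref{kunz} and \eqref{cov} hold, and so does \eqref{gen} for $l>r$. For $l\le r$ there is $q$ with $\F(S_l)=h_q$ and $\g(S_l)=\gamma(h_q)$. Then \eqref{gen} holds for $j\ge q$ because $\gamma$ is nondecreasing. It holds for $j<q$ because $z^l_q=1$ and $\g(S_l)\le\g(S)$.

Thus the optimal value is $\rr(S)$. In an optimal solution both inequalities in \eqref{chain} are equalities, so $I=\{l:v_l=1\}$ and the decomposition is minimal.
\end{proof}

In the model $\mathrm{CIP}^m(x)$ of \cite{bp}, the $l$th semigroup, when it is used, must omit $h_l$ and have genus $\gamma(h_l)$. Constraint \eqref{gen} instead lets each semigroup choose its own special gap. The following example shows that this freedom is necessary.

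\begin{ex}
\label{ex:six}
Let $S=\{0,6,12,13,14,15,16,18,\rightarrow\}$, so that $m=6$ and $H=\{7,8,9,10,17\}$. The sets $\{9,10,17\}$ and $\{7,8,17\}$ are admissible, both with $h=17$. They give
$$
S=\langle6,7,8\rangle\cap\langle6,9,10,13,14\rangle ,
$$
and $\rr(S)=2$. In $\mathrm{CIP}^6(x)$, the semigroup attached to $h\in\{7,8,9,10\}$ has genus $6$, so its gaps are exactly $1,\dots,5,h$. The one attached to $17$ must therefore be used. It has genus $9$ and omits $1,\dots,5,11,17$, so it omits at most two of $7,8,9,10$. Hence every feasible solution of $\mathrm{CIP}^6(x)$ uses at least three semigroups.
\end{ex}

\begin{thebibliography}{99}

\bibitem{ap} \emph{Almost-positioned numerical semigroups} (2026). Preprint, arXiv:2612.22934.

\bibitem{blanco} Blanco, V. (2011). Irreducible numerical semigroups with multiplicity three and four. arXiv:1104.1902.

\bibitem{bp} Blanco, V. and Puerto, J. (2011). Integer programming and $m$-irreducibility of numerical semigroups. arXiv:1101.4112.

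\bibitem{br} Blanco, V. and Rosales, J.C. (2010). $m$-irreducible numerical semigroups. arXiv:1006.3493.

\bibitem{bf} Bogart, T. and Seyed Fakhari, S.A. (2025). Unboundedness of irreducible decompositions of numerical semigroups. Comm. Algebra 53, 1361--1364.

\bibitem{go} Garc\'ia-S\'anchez, P.A. and O'Neill, C. (2026). Lengths of irreducible decompositions of numerical semigroups. arXiv:2602.00404.

\bibitem{kunz} Kunz, E. (1987). \"Uber die Klassifikation numerischer Halbgruppen. Regensburger Mathematische Schriften 11.

\bibitem{lenstra} Lenstra, H.W., Jr. (1983). Integer programming with a fixed number of variables. Math. Oper. Res. 8, 538--548.

\bibitem{rb} Rosales, J.C. and Branco, M.B. (2002). Decomposition of a numerical semigroup as an intersection of irreducible numerical semigroups. Bull. Belg. Math. Soc. Simon Stevin 9, 373--381.

\bibitem{london} Rosales, J.C., Garc\'ia-S\'anchez, P.A., Garc\'ia-Garc\'ia, J.I. and Branco, M.B. (2002). Systems of inequalities and numerical semigroups. J. London Math. Soc. (2) 65, 611--623.

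\end{thebibliography}

\end{document}
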